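# Unbiased Efficient Slate Off-Policy Evaluation and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the variance of an unbiased off-policy estimator can be when actions are slates. Vlassis et al. (2021) gave an unbiased estimator that is asymptotically optimal among those using one constant-weight control variate per slot, and they left finite-sample guarantees open. We construct an unbiased estimator that is asymptotically optimal among *all* unbiased estimators. It allows any known logging policy and needs no smoothness assumptions. We then determine how much data this optimality requires under additive rewards and uniform logging. Let $p$ be the number of additive parameters and $N$ the number of context–slate pairs, and let rewards lie in $[-1,1]$ with conditional variances in $[v,\kappa v]$. The best worst-case ratio of variance to the efficiency bound tends to $(\kappa+1)^2/(4\kappa)$ when $p\ll n\ll N$. It equals $1+(1+o(1))\frac{1-v}{v}\frac Nn$ when $p\ll N\ll n$. Uniform efficiency thus takes exponentially many samples in the number of slots, even for three-valued rewards. For binary rewards, linearly many suffice.

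## 1 Introduction

A recommender system typically fills several positions on a page at once and records one response to the whole page. Off-policy evaluation (OPE) uses such logs to estimate the value of a policy that has not been deployed. The number of possible pages, or *slates*, grows exponentially with the number of positions, so plain importance sampling is of little use. The pseudoinverse (PI) estimator of Swaminathan et al. (2017) avoids this growth when mean rewards are additive over positions.

Vlassis et al. (2021) lowered the variance of PI with one control variate per slot. Their main result (Lemma 11 there) is an exactly unbiased estimator whose asymptotic variance $V^*$ is the smallest in that family. They asked what the efficient estimator is under additivity, and noted that they had no finite-sample variance results.

We strengthen their result in two directions. First, we replace $V^*$ by the smallest variance $V^\circ$ available to any unbiased estimator, keeping exact unbiasedness (Theorem 1). The ratio $V^*/V^\circ$ can be arbitrarily large. Second, we find the finite-sample minimax cost of attaining $V^\circ$, with exact leading constants on both sides of the sample size at which slates begin to repeat (Theorems 2 and 3). These two theorems are our main contribution. Theorem 4 shows that the exponential cost they establish disappears for binary rewards such as clicks.

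### 1.1 Related work

Su et al. (2020) studied a doubly robust version of PI, which we call DR-PI. Farajtabar et al. (2018) and Kallus and Uehara (2019) choose control variates by minimizing empirical variance, an idea that we use in Section 5. Gupta et al. (2024) and Jeunen and Gupta (2026) analyze optimal constant baselines, the latter also position by position in rankings. Wang et al. (2017) and Mou et al. (2022) give finite-sample minimax theory for OPE, benchmarked against variances that involve the full importance ratio.

The formula for $V^\circ$ with positive noise variances is not new. It is an instance of the bound of Chamberlain (1992). Demirer et al. (2019) record this bound for policy values when rewards are linear in known action features, and they show that doubly robust estimation attains it under homoskedasticity. Kong (2025) obtains efficient weights when the variance function is known. Our Lemma 2 adapts the tilting argument of Hansen (2022). What Theorem 1 adds is exact unbiasedness and convergence of the actual variance, with no assumptions on nuisance estimators and no lower bound on the noise variance.

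The cost of estimating regression weights from replicates is a classical topic (Neyman and Scott, 1948; Fuller and Rao, 1978; Carroll and Cline, 1988). Carroll et al. (1988) give second-order variance expansions for particular procedures. The constant $(\kappa+1)^2/(4\kappa)$ is the classical Kantorovich bound on the inefficiency of unweighted least squares. Robins and Ritov (1997) showed that efficiency bounds can be uninformative without smoothness, and our lower bounds follow their idea of drawing a nuisance function independently across cells. Recent work treats regression with unknown Gaussian noise levels (Compton and Schramm, 2026) and uses three-point responses in lower bounds for variance estimation (Aronow and Lopatto, 2026). We know of no earlier matching minimax bounds of the kind in Theorems 2 and 3.

## 2 Setup and Notation

A slate is an element of $[d_1]\times\dots\times[d_K]$. We observe $n$ iid copies of $(X,A,R)$, where the slate $A$ is drawn from a known logging policy $\mu(\cdot\mid X)$. The context space has a countably generated $\sigma$-field, as $\mathbb R^d$ does. We write $\mathbb E_n$ for the sample average and $\mathbb E_{\mathcal D}$ for the average over a subsample $\mathcal D$.

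The estimand is $\theta=\mathbb E[GR]$ for a known weight $G=G(X,A)$. For a factored logging policy and a target policy $\pi$, the PI weight is
$$
G=1+\sum_{k=1}^K(Y_k-1),\qquad Y_k=\frac{\pi(A_k\mid X)}{\mu_k(A_k\mid X)} .
$$
With slot-level coverage and additive mean rewards, $\theta$ is then the value of $\pi$ (Swaminathan et al., 2017). Sections 3–5 allow any $\mu$ and any $G$, including the PI weight of a non-factored policy. In comparisons with
$$
V^*=\min_{w\in\mathbb R^K}\operatorname{Var}\Big(GR-\sum_kw_k(Y_k-1)\Big)
$$
we assume the factored setting, with $\mathbb E[Y_k\mid X]=1$ and $\operatorname{Var}(Y_k)<\infty$. Define
$$
m=\mathbb E[R\mid X,A],\quad \varepsilon=R-m,\quad \sigma^2=\mathbb E[\varepsilon^2\mid X,A],\quad \tau=\mathbb E[GR\mid X].
$$

Fix a linear space $\mathcal H$ of functions of the slate. The *model* consists of all laws such that

- for almost every $x$, the function $m(x,\cdot)$ agrees with a member of $\mathcal H$ on the support of $\mu(\cdot\mid x)$;
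- $\mathbb E[G^2R^2]<\infty$, and $\mathbb E|R|^{2+\delta}<\infty$ for some unknown $\delta>0$.

The *additive model* takes $\mathcal H=\{a\mapsto\sum_k\phi_k(a_k)\}$. The *unrestricted model* takes $\mathcal H$ to be all functions. An estimator is *unbiased* if its mean is $\theta$ at every law in the model.

## 3 A Larger Class of Estimators

On the support of $\mu(\cdot\mid x)$, let $\langle f,g\rangle_x=\sum_a\mu(a\mid x)f(x,a)g(x,a)$. Let $U_x$ be the orthogonal complement of $\mathcal H$ in this inner product, and let $J_x$ be the orthogonal projection onto $U_x$. A *control variate* is a square-integrable variable
$$
C=u(X,A)R+h(X,A),\qquad u(x,\cdot)\in U_x,\quad \langle h,1\rangle_x=0\quad\text{for all }x .
$$
Since $\mathbb E[C\mid X]=\langle u,m\rangle_X=0$, the estimator $\mathbb E_n[\Gamma_C]$ with $\Gamma_C=GR-C$ has mean $\theta$. We write $V(C)=\operatorname{Var}(\Gamma_C)$.

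The control variates of Vlassis et al. (2021) and of DR-PI all have $u=0$. Additivity supplies others that involve the reward, such as $(Y_j-1)(Y_k-1)R$ for $j\ne k$ under factored logging.

## 4 The Optimal Control Variate

Let $g^\circ(x,\cdot)$ minimize $\langle g,\sigma^2g\rangle_x$ over $g\in G(x,\cdot)+U_x$. The first-order condition is
$$
J_x(\sigma^2g^\circ)=0. \tag{1}
$$
One measurable solution, valid even where $\sigma$ vanishes, is $g^\circ=G-(J_x\sigma^2J_x)^+J_x(\sigma^2G)$, where $+$ denotes the pseudoinverse. If $\sigma>0$ and the coordinates of $\varphi(a)$ span $\mathcal H$, then
$$
g^\circ(x,a)=\mathbb E[G\varphi(A)\mid x]^\top\;\mathbb E\big[\varphi(A)\varphi(A)^\top/\sigma^2\mid x\big]^+\;\varphi(a)/\sigma^2(x,a).
$$
Define
$$
\Gamma^\circ=\tau+g^\circ\varepsilon,\qquad V^\circ=\operatorname{Var}(\tau)+\mathbb E[\sigma^2g^{\circ2}] .
$$

**Lemma 1 (Excess variance).** *The variable $GR-\Gamma^\circ$ is a control variate. For any control variate $C=uR+h$, the difference $\Gamma_C-\Gamma^\circ$ is uncorrelated with $\Gamma^\circ$. With $g=G-u$,*
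$$
V(C)-V^\circ=\mathbb E[(\Gamma_C-\Gamma^\circ)^2]=\mathbb E[\sigma^2(g-g^\circ)^2]+\mathbb E[(gm-h-\tau)^2].
$$

**Lemma 2 (Lower bound for unbiased estimators).** *For every $n$, every unbiased estimator $T$ satisfies $n\operatorname{Var}(T)\ge V^\circ$ at every law in the model.*

Let $V^{\rm DR}=\operatorname{Var}(\tau)+\mathbb E[\sigma^2G^2]$. Under additivity, this is the variance of DR-PI with a perfect reward model. Lemma 1 gives
$$
V^*-V^{\rm DR}=\min_w\mathbb E\Big[\Big(Gm-\tau-\sum_kw_k(Y_k-1)\Big)^2\Big],\qquad
V^{\rm DR}-V^\circ=\mathbb E[\sigma^2(G-g^\circ)^2].
$$
In the unrestricted model the second gap is zero. In the additive model it can account for almost all of the variance.

For example, take two binary slots, no context, uniform logging, and the target slate $(1,1)$. On the slates $(1,1),(1,2),(2,1),(2,2)$, let rewards be Bernoulli with the additive means $t,\frac12,\frac12,1-t$. Then $G=(3,1,1,-1)$, so $V^*\ge V^{\rm DR}\ge1/8$. The weight $(4,0,0,0)$ belongs to $G+U_x$, so $V^\circ\le4t$.

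## 5 Attaining the Optimum Without Bias

We use the cyclic three-fold scheme of Vlassis et al. (2021). A *learner* maps a subsample to a control variate whose $u$ and $h$ are bounded by a constant depending only on the subsample size.

1. Partition the indices into folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ whose sizes differ by at most one.
2. Let $\hat C_j$ be the output of the learner on $\mathcal D_{j+1\bmod3}$.
3. Return $\hat\theta_n=\sum_j\frac{|\mathcal D_j|}{n}\,\mathbb E_{\mathcal D_j}[GR-\hat C_j]$.

Their observation that this scheme makes the summands uncorrelated yields an exact identity.

**Lemma 3 (Exact variance of cross-fitting).** *For any learner and any $n\ge3$, the estimator $\hat\theta_n$ is unbiased, and*
$$
n\operatorname{Var}(\hat\theta_n)-V^\circ=n\,\mathbb E\big[(\hat\theta_n-\mathbb E_n\Gamma^\circ)^2\big]=\sum_j\frac{|\mathcal D_j|}{n}\,\mathbb E\big[V(\hat C_j)-V^\circ\big].
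$$

We now construct one learner for which the right-hand side tends to zero at every law. Fix a countable algebra that generates the context $\sigma$-field. Let $\mathcal S$ be the countable set of rational-valued functions $\psi(x,a)$ that are simple over this algebra for each $a$. Let $\mathcal X_L$ be the set of contexts at which every positive $\mu(a\mid x)$ is at least $1/L$. Enumerate the control variates
$$
\mathbf 1\{X\in\mathcal X_L\}\big[(J_X\psi)R+\psi'-\langle\psi',1\rangle_X\big],\qquad \psi,\psi'\in\mathcal S,\ L\in\mathbb N,
$$
as $C_1=0,C_2,\dots$. The functions $u,h$ of $C_j$ are bounded by the known number $b_j=\sqrt L\max|\psi|+2\max|\psi'|$.

On a fold $\mathcal D$ of size $\ell$, the learner minimizes $\mathbb E_{\mathcal D}[(GR-C_j)^2]$ over $j=1$ and those $j\le\log\ell$ with $b_j\le\log\ell$. Call the resulting estimator $\hat\theta^\circ_n$.

**Theorem 1 (Asymptotically minimum-variance unbiased estimation).** *At every law in the model, $\mathbb E[\hat\theta_n^\circ]=\theta$ for all $n\ge3$, and*
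$$
n\operatorname{Var}(\hat\theta_n^\circ)\to V^\circ,\qquad \sqrt n(\hat\theta_n^\circ-\theta)\to_d\mathcal N(0,V^\circ).
$$

By Lemma 2, no unbiased estimator has a smaller limit at any law. Taking $\mathcal H$ unrestricted lowers $V^*$ to $V^{\rm DR}$ without assuming additivity. The only added assumption is the $2+\delta$ moment of $R$.

This learner is built for generality, and the theorem gives no rate. The next section determines what rates are possible.

## 6 The Sample Size Needed for Optimality

We now work in the additive model, with uniform logging, an arbitrary target policy, and its PI weight $G$. There are $S\ge1$ contexts, and we call $Z=(X,A)$ a *cell*. The numbers of cells and of free mean parameters are
$$
N=S\prod_kd_k,\qquad p=S\Big(1+\sum_k(d_k-1)\Big).
$$
With one context and ten slots of a hundred items each, $p=991$ and $N=10^{20}$.

Fix $0<v<\kappa v\le1$. Let $\mathcal Q$ be the set of laws in the additive model with $X$ uniform, $|R|\le1$, and $v\le\sigma^2\le\kappa v$. We study
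$$
\rho_n=\inf_{T\text{ unbiased}}\ \sup_{P\in\mathcal Q}\ \frac{n\,\mathbb E_P[(T-\theta)^2]}{V^\circ(P)} .
$$
We write $\rho_n^{\rm all}$ for the same quantity with the infimum taken over all estimators. Lemma 2 gives $\rho_n\ge1$.

From here on $n\ge4$, and **constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $v$ and $\kappa$**. In particular they do not depend on $n$, $S$, $K$, the $d_k$, or the target policy.

For functions of the cell, let $\langle f,g\rangle=N^{-1}\sum_zf(z)g(z)$, with norm $\|\cdot\|$. Let $\mathcal M$ be the space of functions that are additive in each context. It contains $G$ and $m$. The orthogonal projection onto $\mathcal M$ is $(\Pi f)(z)=\langle\Phi(z,\cdot),f\rangle$, where
$$
\Phi(z,z')=S\,\mathbf 1\{x=x'\}\Big(1+\sum_k\big(d_k\mathbf 1\{a_k=a_k'\}-1\big)\Big),\qquad \|\Phi(z,\cdot)\|^2=\Phi(z,z)=p .
$$

Given a variance guess $s$ with values in $[v/2,2]$, let $g_s$ minimize $\langle s,g^2\rangle$ subject to $\Pi g=G$. Given also a mean guess $f$, define
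$$
\Gamma_{s,f}=g_s(R-f)+\langle g_s,f\rangle_X .
$$
This has the form $\Gamma_C$ for every $s$ and $f$. All three estimators below obtain their mean guess from the training set $\mathcal D$ as
$$
\hat f(z)=\operatorname{clip}_{[-1,1]}\mathbb E_{\mathcal D}[\Phi(z,Z)R].
$$

### 6.1 Before Slates Repeat

**Theorem 2 (Minimax ratio below $N$ samples).** *Let $\Lambda=(\kappa+1)^2/(4\kappa)$. For $p\le n\le N$,*
$$
\Lambda-O\Big(\sqrt{\frac pn}+\frac nN\Big)\ \le\ \rho_n^{\rm all}\ \le\ \rho_n\ \le\ \Lambda+O\Big(\frac pn\Big).
$$
*The upper bound is attained by three-fold cross-fitting of $\Gamma_{1,\hat f}$. On $\mathcal Q$, this estimator satisfies $n\operatorname{Var}(\hat\theta_n)\le(1+O(p/n))V^{\rm DR}$.*

Since $g_1=G$, the estimator is a cross-fitted doubly robust form of PI. It is asymptotically inefficient, yet no estimator, biased or not, improves on its worst-case ratio to leading order when $p\ll n\ll N$. Because $V^{\rm DR}\le V^*$, the last claim also gives a finite-sample guarantee against the benchmark of Vlassis et al. (2021).

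### 6.2 After Slates Repeat

Once $n$ exceeds $N$, variances can be estimated cell by cell. To reach the optimal constant, we apply control variates to the variance estimate itself, and we train on almost all of the data. Set
$$
\eta=\frac pN+\frac Nn,\qquad F=\max\{4,\lfloor\eta^{-1/3}\rfloor\}.
$$
Partition the indices into $F$ folds whose sizes differ by at most one. For each fold, let $\mathcal D$ be its complement and proceed as follows.

1. For $r=0,1,2,3$, compute $\hat M_r(z)=N\,\mathbb E_{\mathcal D}[\mathbf 1\{Z=z\}R^r]$. Let $\bar M_r$ be its clipping to $[-1,1]$.
2. Set $\hat\beta=(\bar M_3-\bar M_1\bar M_2)/\max\{v,\bar M_2-\bar M_1^2\}$ and $\hat\alpha=\bar M_2-\hat\beta\bar M_1$.
3. Set $\tilde s=\hat M_2-\hat\alpha(\hat M_0-1)-\hat\beta(\hat M_1-\hat f)-\hat f^2$ and $\hat s=\operatorname{clip}_{[v/2,2]}\tilde s$.
4. Evaluate $\Gamma_{\hat s,\hat f}$ on the observations in the fold.

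Let $\hat\theta_n^{\rm rep}$ be the average of the $n$ resulting values. Write $\zeta=\mathbb E[\varepsilon^4\mid Z]/\sigma^4-\mathbb E[\varepsilon^3\mid Z]^2/\sigma^6-1$, which is kurtosis minus squared skewness minus one.

**Theorem 3 (Minimax ratio above $N$ samples).** *Let $n\ge N$. The estimator $\hat\theta_n^{\rm rep}$ is unbiased, and at every law in $\mathcal Q$,*
$$
n\operatorname{Var}(\hat\theta_n^{\rm rep})\le V^\circ+\frac Nn\Big(\mathbb E[\sigma^2g^{\circ2}\zeta]+O(\eta^{1/3})V^\circ\Big). \tag{2}
$$
*Moreover,*
$$
\rho_n=1+\frac Nn\Big(\frac{1-v}{v}+O(\eta^{1/3})\Big),
$$
*and $\hat\theta_n^{\rm rep}$ attains this expansion.*

**Corollary 1 (Sample complexity).** *There is a constant $c=c(v,\kappa)>0$ such that, whenever $p\le cN$ and $n\ge p$,*
$$
\rho_n-1\asymp\min\{1,N/n\}.
$$

For small $\epsilon$, an unbiased estimator can therefore be uniformly within a factor $1+\epsilon$ of the efficiency bound exactly when $n$ is at least of order $N/\epsilon$.

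### 6.3 Binary Rewards

All of the lower bounds above use only rewards in $\{-1,0,1\}$. With two reward values the mean determines the variance, and $\zeta=0$. In that case $N$ can be replaced by $p$.

**Theorem 4 (Efficiency for clicks).** *Three-fold cross-fitting of $\Gamma_{\hat s,\hat f}$ with $\hat s=\max\{v,\hat f(1-\hat f)\}$ is unbiased. At every law in $\mathcal Q$ with $R\in\{0,1\}$, it satisfies*
$$
V^\circ\le n\operatorname{Var}(\hat\theta_n)\le\big(1+O(p/n)\big)V^\circ .
$$

## 7 Conclusions and Discussion

Reward-dependent control variates close the gap between PI and the best unbiased estimator, and they can be learned without introducing bias. Learning them uniformly well takes on the order of $S\prod_kd_k$ samples for general rewards. For binary rewards, on the order of $S\sum_kd_k$ samples suffice.

**Future Work.** Section 6 assumes uniform logging, finitely many equally likely contexts, and variances bounded away from zero. When $n\asymp N$ we determine $\rho_n-1$ only up to constants, and the lower bound in Theorem 3 covers only unbiased estimators. Our results are statistical and we report no experiments. Computing $g_s$ directly involves a sum over slates, so large problems will need further algorithmic work.

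**Societal Impacts.** Control variates with $u\ne0$ rely on the reward model. If additivity fails, they can bias the estimate even of $\theta$, and a small variance may then give false confidence in a policy. Where additivity is doubtful, a larger space $\mathcal H$ is the safer choice.

## 8 Proofs of the main results

The longer proofs of Theorem 3 and Corollary 1 are in the Appendix.

**Proof of Lemma 1.** Write
$$
\Gamma_C-\theta=(\tau-\theta)+g^\circ\varepsilon+(g-g^\circ)\varepsilon+(gm-h-\tau).
$$
There are finitely many slates, so all four terms have finite second moments given $X$. They are also orthogonal given $X$. Indeed, $\mathbb E[\varepsilon\mid X,A]=0$, the last term has conditional mean zero, and $\langle g-g^\circ,\sigma^2g^\circ\rangle_X=0$ by (1). Taking expectations proves the identities and the absence of correlation.

The case $C=0$ shows that $GR-\Gamma^\circ=(G-g^\circ)R+(g^\circ m-\tau)$ is square-integrable, so it is a control variate. ∎

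**Proof of Lemma 2.** We may assume $\operatorname{Var}(T)<\infty$ and $V^\circ>0$. Let $R_L$ and $\tau_L$ be $R$ and $\tau$ clipped to $[-L,L]$. Then $c_L=\operatorname{Cov}(R_L,R\mid X,A)\to\sigma^2$ almost surely. Let $E_L$ be the set of contexts at which $|g^\circ|\le L$ and $c_L\ge\sigma^2/2$ for every supported slate. With the convention $0/0=0$, set
$$
\xi_L=\tau_L-\mathbb E\tau_L,\qquad \omega_L=\mathbf 1_{E_L}\,g^\circ\frac{\sigma^2}{c_L}\big(R_L-\mathbb E[R_L\mid X,A]\big).
$$

Both variables are bounded. For small $|t|$, the law $dP_t=(1+t\xi_L)(1+t\omega_L)\,dP$ has logging policy $\mu$ and mean reward $m+t\mathbf 1_{E_L}\sigma^2g^\circ$. By (1), it lies in the model. Differentiating $\mathbb E_{P_t}T=\mathbb E_{P_t}[GR]$ at zero and applying Cauchy–Schwarz gives
$$
\mathbb E[GR(\xi_L+\omega_L)]^2\le n\operatorname{Var}(T)\,\mathbb E[(\xi_L+\omega_L)^2].
$$

The quantity $\mathbb E[(\omega_L-g^\circ\varepsilon)^2\mid X,A]$ tends to zero and is at most $9\sigma^2g^{\circ2}$. Hence $\xi_L+\omega_L\to\Gamma^\circ-\theta$ in $L^2$. Lemma 1 with $C=0$ gives $\mathbb E[GR(\Gamma^\circ-\theta)]=V^\circ$. In the limit, $(V^\circ)^2\le n\operatorname{Var}(T)V^\circ$. ∎

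**Proof of Lemma 3.** Let $\hat\Gamma_i$ be the term contributed by observation $i$. Given all the other observations, it has mean $\theta$, which proves unbiasedness.

For $i\ne i'$, the cyclic design ensures that one of the two terms, say $\hat\Gamma_{i'}$, does not involve the other observation $i$. Conditioning on all observations except $i$ shows that $\hat\Gamma_i$ and $\hat\Gamma_{i'}$ are uncorrelated. The same argument applies to the differences $\hat\Gamma_i-\Gamma_i^\circ$. Now sum the variances and apply Lemma 1 conditionally on each training fold. ∎

**Proof of Theorem 1.** We first show that the $C_j$ are $L^2$-dense among control variates. Given $uR+h$, restrict it to the contexts in $\mathcal X_L$ at which $|u|,|h|\le L$. These restrictions converge in $L^2$ as $L\to\infty$. We may therefore assume that $u$ and $h$ are bounded by $L$ and vanish outside $\mathcal X_L$.

Choose sequences in $\mathcal S$, bounded by $L$, that converge to $u$ and $h$ at almost every context. The corresponding $C_j$ converge to $uR+h$ almost surely and are dominated by $L^{3/2}|R|+2L$, so they converge in $L^2$. With Lemma 1, this gives $\inf_jV(C_j)=V^\circ$.

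Next we control the selection error. The learner minimizes $\mathbb E_{\mathcal D}W_j$, where $W_j=C_j^2-2GRC_j$ has mean $V(C_j)-V(0)$. Every eligible $j$ satisfies
$$
|W_j|\le(1+\log\ell)^2W,\qquad W=(1+|R|)^2+2|GR|(1+|R|).
$$
By Hölder's inequality, $W\in L^r$ for some $r\in(1,2]$. For any $Y\in L^r$,
$$
\mathbb E|\mathbb E_{\mathcal D}Y-\mathbb EY|\le3\|Y\|_r\,\ell^{1/r-1}.
$$
To see this, split $Y$ at $|Y|=\|Y\|_r\ell^{1/r}$, bound the small part by its variance, and bound the large part by its first moment. At most $1+\log\ell$ indices are eligible, so
$$
\mathbb E[V(\hat C)]\le\min_{j\text{ eligible}}V(C_j)+6(1+\log\ell)^3\|W\|_r\,\ell^{1/r-1}.
$$

Every $j$ is eventually eligible, so the right-hand side tends to $V^\circ$. Lemma 3 now gives convergence of the variance, and also $\sqrt n(\hat\theta_n^\circ-\mathbb E_n\Gamma^\circ)\to0$ in $L^2$. The central limit theorem for $\mathbb E_n\Gamma^\circ$ completes the proof. ∎

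### Tools for Section 6

Write $\gamma=\|G\|^2\ge1$. Since $\Pi g^\circ=G$, every law in $\mathcal Q$ satisfies
$$
V^\circ\ge v\|g^\circ\|^2\ge v\gamma,\qquad \mathbb E[(\hat f(z)-m(z))^2]\le p/|\mathcal D|\quad\text{for all }z. \tag{3}
$$
The second bound holds because $\Phi(z,Z)R$ has mean $m(z)$ and second moment at most $p$.

If the random variables $\xi(z)$ are centered and uncorrelated across cells, expanding $\Pi\xi=N^{-1}\sum_z\Phi(\cdot,z)\xi(z)$ gives
$$
\mathbb E\|\Pi\xi\|^2=\frac pN\,\mathbb E\|\xi\|^2. \tag{4}
$$
Directly from the definitions,
$$
\Gamma_{s,f}-\Gamma^\circ=(g_s-g^\circ)\varepsilon+\big\{g_s(m-f)-\langle g_s,m-f\rangle_X\big\}, \tag{5}
$$
and the term in braces has second moment at most $\|g_s(m-f)\|^2$.

**Lemma 4 (Stability of the weights).** *If $v/2\le s\le2$, then $\|g_s-g^\circ\sigma^2/s\|\lesssim\|\Pi(g^\circ(\sigma^2/s-1))\|$.*

*Proof.* Let $e=\Pi(g^\circ(\sigma^2/s-1))$ and $y=g_s-g^\circ\sigma^2/s$. Then $\Pi y=-e$. The first-order conditions put $sy=sg_s-\sigma^2g^\circ$ in $\mathcal M$. Hence $\frac v2\|y\|^2\le\langle sy,y\rangle=-\langle sy,e\rangle\le2\|y\|\|e\|$. ∎

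For the lower bounds, let $P_{s,t}$ be the law with $Z$ uniform and
$$
P_{s,t}(R=\pm1\mid Z=z)=\frac{s(z)\pm tG(z)}2,\qquad P_{s,t}(R=0\mid Z=z)=1-s(z).
$$
It has $m=tG\in\mathcal M$, $\sigma^2=s-m^2$ and $\theta=t\gamma$. We draw the values $s(z)$ iid from a prior on $[v,1]$. We write $\mathbf E$ for expectations that include the prior, and set $w=1/s$ and $H=\mathbf E[w(z)]\in[1,1/v]$.

**Lemma 5 (Average efficiency bound).** *We have*
$$
\mathbf E\min_{\Pi g=G}\langle s,g^2\rangle\le\frac\gamma H\Big(1+\frac pN\operatorname{Var}(w(z))\Big).
$$

*Proof.* Take $g=Gw/H-e$, where $e=\Pi(G(w/H-1))$. Then $\Pi g=G$, and
$$
\langle s,g^2\rangle=\langle w,G^2\rangle/H^2-2\langle G,e\rangle/H+\langle s,e^2\rangle .
$$
The first two terms have means $\gamma/H$ and $0$. By (4), the third has mean at most $p\gamma\operatorname{Var}(w(z))/(NH^2)$. ∎

We also use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a smooth family of laws on a finite set, with common support, indexed by $t$ in an interval of length $L$. Let $I(t)$ be its Fisher information. Give $t$ the squared-cosine prior that vanishes at the endpoints, whose information is at most $40/L^2$. Then for every statistic $T$ and smooth function $\chi$,
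$$
\mathbf E[(T-\chi(t))^2]\ge\frac{(\mathbf E\chi'(t))^2}{\mathbf EI(t)+40/L^2}. \tag{6}
$$

Finally, under any prior on $\mathcal Q$, the worst-case ratio of an estimator $T$ is at least $n\mathbf E[(T-\theta)^2]/\mathbf EV^\circ$.

**Proof of Theorem 2.** *Upper bound.* Lemma 1 shows that $\operatorname{Var}(\Gamma_{1,f})\le V^{\rm DR}+\|G(m-f)\|^2$. Lemma 3 and (3) then give
$$
n\operatorname{Var}(\hat\theta_n)\le V^{\rm DR}+\gamma p/\lfloor n/3\rfloor\le V^{\rm DR}+O(p/n)V^\circ .
$$

It remains to show that $V^{\rm DR}\le\Lambda V^\circ$, which is Kantorovich's argument. Pointwise, $\sigma^2+\kappa v^2\sigma^{-2}\le(1+\kappa)v$. Averaging against $G^2$ and using the AM–GM inequality yields $\langle\sigma^2,G^2\rangle\langle\sigma^{-2},G^2\rangle\le\Lambda\gamma^2$. By Cauchy–Schwarz,
$$
\gamma^2=\langle G,g^\circ\rangle^2\le\langle\sigma^2,g^{\circ2}\rangle\langle\sigma^{-2},G^2\rangle.
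$$
Therefore $\langle\sigma^2,G^2\rangle\le\Lambda\langle\sigma^2,g^{\circ2}\rangle$, as required.

*Lower bound.* Put $b=(p/n)^{1/4}$. We may assume $b\le v/2$ and $v+b^2<\kappa v$, since otherwise a large implied constant makes the claim trivial.

Let $s(z)$ equal $v+b^2$ or $\kappa v$ with equal probabilities, and let $\bar s$ be its mean. Then $\bar sH=\Lambda+O(b^2)$. Independently, give $t$ the squared-cosine prior on $|t|\le b/\sqrt{p\gamma}$. Since $|G(z)|=|\langle\Phi(z,\cdot),G\rangle|\le\sqrt{p\gamma}$, we have $|m|\le b$, and so $P_{s,t}\in\mathcal Q$.

We also have $\mathbb E\tau^2\le b^2\gamma$ and $\sigma^2\le s$. Lemma 5 thus gives
$$
\mathbf EV^\circ\le\gamma\big(1/H+O(b^2+p/N)\big).
$$

Now integrate out $s$ and bound the information about $t$. For known $s(z)$, one reward at cell $z$ carries information $G^2s/(s^2-m^2)$. Given $Z_1,\dots,Z_n$, the blocks of rewards at distinct cells are independent, so their informations add. There are two cases.

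- At a cell visited once, the marginal reward law is the one with $\bar s$ in place of $s(z)$. Its information is at most $G(z)^2(1/\bar s+O(b^2))$.
- At a cell visited $j\ge2$ times, the marginal score is a conditional expectation of the score for known $s(z)$. Its information is therefore $O(jG(z)^2)$.

Given $Z_i$, observation $i$ shares its cell with another observation with probability at most $n/N$. Hence
$$
I(t)\le n\gamma\big(1/\bar s+O(b^2+n/N)\big).
$$
The prior term in (6) is $10p\gamma/b^2=10n\gamma b^2$. Applying (6) with $\chi(t)=t\gamma$ shows that every estimator satisfies
$$
n\mathbf E[(T-\theta)^2]\ge\frac{\gamma}{1/\bar s+O(b^2+n/N)} .
$$
Dividing by $\mathbf EV^\circ$ and using $p\le n$ gives $\rho_n^{\rm all}\ge\bar sH-O(b^2+n/N)$. ∎

**Proof of Theorem 4.** Unbiasedness and the lower bound follow from Lemmas 3 and 2.

Since $\sigma^2=m(1-m)\ge v$, we have $|\sigma^2/\hat s-1|\lesssim|\hat f-m|$. Lemma 4 then gives $\|g_{\hat s}-g^\circ\|\lesssim\|g^\circ(\hat f-m)\|$. Because $|\hat f-m|\le2$, the same bound holds for $\|g_{\hat s}(\hat f-m)\|$.

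By (5) and (3), the expected excess variance is therefore
$$
\lesssim\mathbb E\|g^\circ(\hat f-m)\|^2\lesssim(p/n)V^\circ.
$$
Lemma 3 completes the proof. ∎

## Appendix: Proofs of Theorem 3 and Corollary 1

### A.1 Upper bound

Let $Q=R^2-\alpha(Z)-\beta(Z)R$ be the residual from regressing $R^2$ on $(1,R)$ within each cell. With $M_r=\mathbb E[R^r\mid Z]$, the coefficients are $\beta=(M_3-M_1M_2)/\sigma^2$ and $\alpha=M_2-\beta M_1$. The variables $\varepsilon^2$ and $R\varepsilon$ have the same residual $Q$. Therefore
$$
\mathbb E[Q\mid Z]=\mathbb E[Q\varepsilon\mid Z]=0,\qquad \sigma^4\zeta=\mathbb E[Q^2\mid Z]\le\operatorname{Var}(R\varepsilon\mid Z)\le\sigma^2-\sigma^4 .
$$
In particular $\zeta\le(1-v)/v$, so the upper bound on $\rho_n$ follows from (2). We prove (2) in three steps.

*Step 1: the variance estimate.* Each training set has size $\ell\ge n(1-2/F)\ge n/2\ge N/2$. The summands of $\hat M_r(z)$ are bounded by $N$ and have second moment at most $N$. Hence
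$$
\mathbb E[(\hat M_r(z)-M_r(z))^4]\lesssim(N/n)^2. \tag{7}
$$
Define
$$
\lambda(z)=N\,\mathbb E_{\mathcal D}[\mathbf 1\{Z=z\}Q]=(\hat M_2-\alpha\hat M_0-\beta\hat M_1)(z).
$$
These variables are centered and uncorrelated across cells. They satisfy $\mathbb E\lambda(z)^2\lesssim N/n$ and $\mathbb E\lambda(z)^4\lesssim(N/n)^2$. Substituting the definitions gives
$$
\tilde s-\sigma^2-\lambda=-(\hat\alpha-\alpha)(\hat M_0-1)-(\hat\beta-\beta)(\hat M_1-m)+\hat\beta(\hat f-m)-(\hat f^2-m^2).
$$

The estimates $\hat\alpha,\hat\beta$ are bounded Lipschitz functions of $(\hat M_1,\hat M_2,\hat M_3)$, and they equal $\alpha,\beta$ at the true moments. By (7), (3) and Cauchy–Schwarz, at each cell the right-hand side has second moment
$$
\lesssim(N/n)^2+p/n=\eta N/n.
$$

The map $\Psi(y)=\sigma^2/\operatorname{clip}_{[v/2,2]}(\sigma^2+y)$ is $O(1)$-Lipschitz and satisfies $|\Psi(y)-1+y/\sigma^2|\lesssim y^2$. This bound follows from Taylor's theorem for $|y|\le v/2$, and from the boundedness of $\Psi$ otherwise. Consequently
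$$
\sigma^2/\hat s=1-\lambda/\sigma^2+q,\qquad \mathbb E[q(z)^2]\lesssim\eta N/n\quad\text{for all }z. \tag{8}
$$

*Step 2: the weights.* By (4), $\mathbb E\|\Pi(g^\circ\lambda/\sigma^2)\|^2\lesssim(p/n)\|g^\circ\|^2$. Together with (8) and Lemma 4, this gives
$$
\mathbb E\|g_{\hat s}-g^\circ\sigma^2/\hat s\|^2\lesssim(\eta N/n)\|g^\circ\|^2 .
$$
By (8), the same bound holds for $\mathbb E\|g_{\hat s}-g^\circ+g^\circ\lambda/\sigma^2\|^2$. By (3), it also holds for $\mathbb E\|g_{\hat s}(m-\hat f)\|^2$, because
$$
\|g_{\hat s}(m-\hat f)\|\le(2/v)\|g^\circ(m-\hat f)\|+2\|g_{\hat s}-g^\circ\sigma^2/\hat s\|.
$$
Thus (5) becomes
$$
\Gamma_{\hat s,\hat f}-\Gamma^\circ=-\frac{g^\circ\lambda}{\sigma^2}\,\varepsilon+B,\qquad \mathbb E[B\mid\mathcal D]=0,\qquad \mathbb E[B^2]\lesssim\frac{\eta N}{n}V^\circ. \tag{9}
$$

*Step 3: summing over folds.* Let $D_i$ be the left-hand side of (9) at observation $i$. At every law in the additive model, it has mean zero given the other observations. This proves unbiasedness, and it shows that $D_i$ is uncorrelated with $\Gamma^\circ_{i'}$ for $i'\ne i$. By Lemma 1, $D_i$ is also uncorrelated with $\Gamma_i^\circ$. Hence
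$$
n\operatorname{Var}(\hat\theta_n^{\rm rep})=V^\circ+n\,\mathbb E[(\Xi+\bar B)^2].
$$
Here $\bar B=n^{-1}\sum_iB_i$ and, writing $\mathcal D(i)$ for the training set of observation $i$,
$$
\Xi=-\frac1n\sum_i\sum_{i'\in\mathcal D(i)}\frac N{|\mathcal D(i)|}\mathbf 1\{Z_i=Z_{i'}\}\frac{g^\circ(Z_i)}{\sigma^2(Z_i)}\,\varepsilon_iQ_{i'} .
$$

The terms of $\Xi$ are orthogonal. To check this, condition on all the cells. If two unordered pairs differ, some index occurs in only one of them and contributes a centered factor. For the pairs $(i,i')$ and $(i',i)$, use $\mathbb E[\varepsilon Q\mid Z]=0$. Summing the second moments gives
$$
n\,\mathbb E[\Xi^2]=\frac1n\sum_i\frac N{|\mathcal D(i)|}\,\mathbb E[\sigma^2g^{\circ2}\zeta]\le\frac{N}{n(1-2/F)}\,\mathbb E[\sigma^2g^{\circ2}\zeta].
$$

Within a fold, the $B_i$ are centered and independent given the training set. Cauchy–Schwarz across the $F$ folds gives $n\mathbb E[\bar B^2]\lesssim F\eta(N/n)V^\circ$.

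Since $1/n\le\eta\le2$, our choice of $F$ satisfies $F\le n$, $1/F\lesssim\eta^{1/3}$ and $F\eta\lesssim\eta^{2/3}$. Also $\mathbb E[\sigma^2g^{\circ2}\zeta]\lesssim V^\circ$. Bounding the cross term $\mathbb E[\Xi\bar B]$ by Cauchy–Schwarz proves (2). ∎

### A.2 Lower bound

Let $0<\Delta\le\Delta_0=\min\{(\kappa-1)v,(1-v)/2\}$. Draw each $s(z)$ from the squared-cosine prior on $[v,v+\Delta]$, and generate the data from $P_{s,0}\in\mathcal Q$. At this law $\theta=\tau=0$.

Let $T$ be unbiased. For small $|t|$, the law $P_{s,t}$ is in the additive model, so $\mathbb E_{P_{s,t}}T=t\gamma$. Differentiating at $t=0$ and averaging over the prior gives
$$
\gamma=\mathbf E\Big[T\sum_iG(Z_i)R_i\,w(Z_i)\Big]=\mathbf E\Big[T\sum_iG(Z_i)R_i\,\hat w(Z_i)\Big],
$$
where $\hat w(z)=\mathbf E[w(z)\mid\text{data}]$.

The posterior mean $\hat w$ depends only on the pairs $(Z_i,R_i^2)$. Given these pairs, the signs of the nonzero rewards are independent and fair. Cauchy–Schwarz and exchangeability therefore give
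$$
\gamma^2\le n\,\mathbf E[T^2]\;\mathbf E\big[G(Z_1)^2R_1^2\,\hat w(Z_1)^2\big].
$$
Because $\hat w$ is a conditional expectation given the data,
$$
\mathbf E\big[G(Z_1)^2R_1^2\,\hat w(Z_1)^2\big]=\gamma H-\mathbf E\big[G(Z_1)^2R_1^2\,(w-\hat w)(Z_1)^2\big].
$$

Fix a cell $z$. Let $\tilde w$ be the value of $\hat w(z)$ when the first observation is set to $(z,1)$. It is a statistic of the other $n-1$ observations, and
$$
\mathbf E\big[R_1^2(w(z)-\hat w(z))^2\mid Z_1=z\big]=\mathbf E\big[s(z)(w(z)-\tilde w)^2\big]\ge v\,\mathbf E\big[(w(z)-\tilde w)^2\big].
$$
Hold the other coordinates of $s$ fixed. Each observation then carries information $1/(Ns(z)(1-s(z)))$ about $s(z)$. By (6) with $\chi(s)=1/s$, the last display is at least
$$
\Omega=\frac{v\,(v+\Delta)^{-4}}{\dfrac{n}{Nv(1-v-\Delta)}+\dfrac{40}{\Delta^2}} .
$$
It follows that
$$
n\mathbf E[T^2]\ge\frac{\gamma}{H-\Omega}\ge\frac\gamma H(1+v\Omega).
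$$
Since $\operatorname{Var}(w(z))\le\Delta^2/v^4$, Lemma 5 yields, for every $n$,
$$
\rho_n\ge\frac{1+v\Omega}{1+p\Delta^2/(Nv^4)}. \tag{10}
$$

For Theorem 3 we may assume $\eta^{1/3}\le\Delta_0$, because otherwise the claimed lower bound follows from $\rho_n\ge1$. Choose $\Delta^2=\eta^{-1/3}N/n$, which is at most $\eta^{2/3}$. Then
$$
v\Omega=\frac Nn\Big(\frac{1-v}v+O(\eta^{1/3})\Big),\qquad \frac{p\Delta^2}N\le\frac Nn\,\eta^{2/3},
$$
and (10) completes the proof of Theorem 3. ∎

For Corollary 1, choose $\Delta^2=\Delta_0^2\min\{1,N/n\}$. Then $v\Omega\gtrsim\Delta^2$. If $p/N$ is below a sufficiently small constant, (10) gives $\rho_n-1\gtrsim\min\{1,N/n\}$. The matching upper bound comes from Theorem 2 when $p\le n\le N$, and from Theorem 3 when $n\ge N$. ∎
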